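\documentclass[conference]{IEEEtran}
\usepackage{amsthm,amsfonts,amssymb,amsmath}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\cP}{\mathcal{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}

\begin{document}
\title{The Price of Determinism in\\ Multiclass MinMax Rank Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In minmax rank aggregation with $C$ classes, the best permutation can cost twice as much as the best lottery over permutations. We determine the scale at which this factor disappears. Under the Kendall $\tau$ distance, any lottery, and any solution of the standard linear relaxation, can be rounded in deterministic polynomial time so that every class pays at most $5/3$ times its fractional cost plus $O(\log^2C)$. Every factor below $2$ requires an additive term of this order, and no factor below $9/8$ is possible. Under the Spearman footrule on $n$ elements, the factor drops to $1+\epsilon$ and the optimal additive term is $\Theta(n\log C)$.
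\end{abstract}

\section{Introduction}
Rank aggregation summarizes a collection of rankings by a single one. Its median form under the Kendall $\tau$ distance has a polynomial time approximation scheme~\cite{kenyon}, and the natural linear relaxation can be rounded by pivoting~\cite{acn,vzw}, with a loss of at most $3/2$~\cite{ailon}. The center form is NP-hard and has a folklore $2$-approximation~\cite{bachmaier}, which Alvin and Chakraborty improved for inputs drawn from the Mallows model~\cite{alvin}.

Li and Milenkovic~\cite{li} introduced a common generalization. Given classes of rankings $\Sigma^1,\ldots,\Sigma^C$ and weights $\lambda_k>0$, one seeks
\begin{align*}
\textbf{MinMax:}\quad W=\min_{\pi}\max_k\lambda_k\,d(\pi,\Sigma^k),
\end{align*}
where $d(\pi,\Sigma^k)$ is the average distance from $\pi$ to the class. They studied convex relaxations for the Kendall $\tau$ and the Spearman footrule, and observed that no rounding can beat the factor $2$. Their example consists of two rankings that differ by one adjacent swap. Every permutation has cost at least $1$, while a fair coin toss costs each class $1/2$.

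The example has nothing to do with the strength of the relaxation, or with running time. It compares the best permutation with the best \emph{lottery}, whose value is
\begin{align*}
W_{rnd}=\min_{\mu}\max_k\lambda_k\,\bE_{\pi\sim\mu}\,d(\pi,\Sigma^k).
\end{align*}
We call $W/W_{rnd}$ the \emph{price of determinism}. It measures what a platform loses by publishing one ranking instead of rotating among several, and no approximation algorithm for $W$ can reduce it. In the example, however, the classes dispute a single indivisible pair. \emph{Does the factor $2$ survive when there is much to dispute?}

We show that it does not, and find the scale at which it breaks down. Normalize $\max_k\lambda_k=1$. Our main result is that for the Kendall $\tau$ distance
\begin{align}\label{mainK}
W\leq\tfrac53\,W_{rnd}+O(\log^2C).
\end{align}
For the footrule and any fixed $0<\epsilon<1$, we obtain
\begin{align}\label{mainS}
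W\leq(1+\epsilon)\,W_{rnd}+O(n\log 2C).
\end{align}
Both bounds hold class by class and come from polynomial time rounding procedures. The first holds against the linear program of~\cite{li} itself. Both additive terms have optimal order for \emph{every} factor below $2$, the second in the range $\log C\ll n$. The two distances, although within a factor $2$ of each other~\cite{dg}, therefore behave differently. The footrule needs a larger dispute before the price drops, but then the price tends to $1$. For the Kendall $\tau$, we show that the factor in~\eqref{mainK} cannot go below $9/8$. We do not determine the best factor between $9/8$ and $5/3$.

To our knowledge, no factor below $2$ was known for simultaneous Kendall $\tau$ rounding, even with an additive term depending arbitrarily on $C$. The guarantees of~\cite{acn,ailon,vzw} concern one cost function. A pivot can decide a constant fraction of all pairs at once, and a pivot that suits one class need not suit another. This also applies to the averaging lemma of~\cite{li}, on which we do not rely. We instead remove one element at a time from the top, so that a class that loses in one step can be compensated in later steps. The existence of a good top element follows from a new tail bound for maximal lotteries~\cite{fishburn}.

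Several of our tools have precedents. Maximal lotteries were combined with the triangle inequality for pairwise margins by Charikar et al.~\cite{crww}, in the study of metric distortion. We balance the classes by standard multiplicative weights~\cite{young,ahk}. Square root estimates for the cost of inserting one element are familiar from feedback arc set algorithms~\cite{kenyon,karpinski}. The closest predecessor of~\eqref{mainS} is the assignment rounding of Arora, Frieze and Kaplan~\cite{afk}, which gives an additive error of about $n^{3/2}$, up to logarithmic factors.

\section{Mathematical Preliminaries}
Let $\bS_n$ be the set of permutations of $[n]=\{1,\ldots,n\}$, and let $\sigma(x)$ be the position of $x$ in $\sigma$. The Kendall distance $d_\tau(\pi,\sigma)$ counts the pairs that $\pi$ and $\sigma$ order differently. The footrule is $d_S(\pi,\sigma)=\|\pi-\sigma\|_1$. For vectors $a,b\in[n]^n$,
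\begin{align}\label{cuts}
\|a-b\|_1=\sum_{j=1}^{n-1}\big|\{x:a(x)\leq j\}\,\triangle\,\{x:b(x)\leq j\}\big|.
\end{align}
Following~\cite{li}, we write $d_{med-\star}(\pi,\Sigma)$ for the average of $d_\star(\pi,\sigma)$ over $\sigma\in\Sigma$, and $d_{min-\star}(\pi,\Sigma)$ for the minimum. We also write $t^+=\max\{t,0\}$.

\begin{definition}
A \emph{fractional ranking} of a finite set $V$ is an array $u\in[0,1]^{V\times V}$ such that $u_{xx}=0$, $u_{xy}+u_{yx}=1$ for $x\neq y$, and
\begin{align}\label{triangle}
u_{yx}\leq u_{yx'}+u_{x'x}\quad\text{for all }x,x',y\in V.
\end{align}
The set of these arrays is denoted by $\cP(V)$.
\end{definition}

The set $\cP(V)$ is convex, and the restriction of a fractional ranking to a subset is again a fractional ranking. We identify a permutation $\sigma$ with the array $\mathbf{1}\{\sigma(x)<\sigma(y)\}$, and let $w^k$ be the average of the arrays in $\Sigma^k$. For $u,w\in\cP(V)$, put
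\begin{align*}
c_{xy}(u,w)&=u_{xy}w_{yx}+u_{yx}w_{xy},\\
d(u,w)&=\sum_{\{x,y\}\subseteq V}c_{xy}(u,w).
\end{align*}
Then $d(\pi,w^k)=d_{med-\tau}(\pi,\Sigma^k)$, and the linear program of~\cite{li} has the value
\begin{align*}
W_{LP}=\min_{u\in\cP([n])}\max_k\lambda_k\,d(u,w^k).
\end{align*}
The mean of a lottery is feasible, so $W_{LP}\leq W_{rnd}\leq W$. Moreover, $W\leq2W_{LP}$. Indeed, $d(u,\sigma)$ is an $\ell_1$ distance when $\sigma$ is a permutation, so a permutation $\pi$ closest to $u$ satisfies $d(\pi,\sigma)\leq2d(u,\sigma)$ for all $\sigma$.

\begin{definition}
A \emph{maximal lottery} of $z\in\cP(V)$ is a probability vector $q$ on $V$ such that
\begin{align}\label{ML}
\sum_{x\in V}q_x(z_{yx}-z_{xy})\leq0\quad\text{for all }y\in V.
\end{align}
\end{definition}
Such a vector exists because a symmetric zero-sum game has value zero. The $q$-average over $y$ of the left side of~\eqref{ML} vanishes, so equality holds whenever $q_y>0$.

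\section{Rounding for All Classes at Once}
\subsection{Permutations}
We first assume that the inputs are permutations. The guarantees below hold for each class separately, so the weights $\lambda_k$ play no role in the rounding.

\textbf{Case I: $d=d_{med-\tau}$.}
\begin{theorem}\label{Kthm}
There are an absolute constant $K$ and a deterministic polynomial time algorithm that, given the classes and a rational $u\in\cP([n])$, finds $\pi\in\bS_n$ with
\begin{align*}
d(\pi,w^k)\leq\tfrac53\,d(u,w^k)+K\ln^2C\quad\text{for all }k\in[C].
\end{align*}
In particular, $W\leq\frac53W_{LP}+K\ln^2C$.
\end{theorem}

The proof rests on three lemmas. By definition, no element beats a maximal lottery on average. The first lemma controls the entire distribution of its margins.

\begin{lemma}\label{tail}
Let $q$ be a maximal lottery of $z\in\cP(V)$. Fix $y\in V$, draw $X$ from $q$, and let $Z=z_{yX}$. Then
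\begin{align*}
\bE(Z-t)^+\leq(1-t)^2\,\bE Z\quad\text{for all }t\in[0,1].
\end{align*}
\end{lemma}
\begin{proof}
Let $\eta=2\bE Z$. By~\eqref{ML}, $\eta\leq1-q_y\leq1$. Put
\begin{align*}
T=\{x:z_{yx}>t\},\quad s=\sum_{x\in T}q_x,\quad A=\sum_{x\in T}q_xz_{yx},
\end{align*}
so that $\bE(Z-t)^+=A-st$.

Sum the left side of~\eqref{ML} over the elements of $T$, with weights $q$. The result is zero, and the pairs inside $T$ cancel. Hence the two directions across the cut have equal weight:
\begin{align*}
\sum_{x\in T,\,x'\notin T}q_xq_{x'}z_{x'x}=\frac{s(1-s)}2.
\end{align*}
By~\eqref{triangle}, $z_{yx}-z_{yx'}\leq z_{x'x}$. Summing over the same pairs with the same weights gives
\begin{align}\label{cutbound}
A-\frac{s\eta}2=(1-s)A-s\Big(\frac\eta2-A\Big)\leq\frac{s(1-s)}2.
\end{align}
Case 1: $s\geq\eta$. Since $A\leq\eta/2$, we have $A-st\leq\frac\eta2(1-2t)\leq\frac\eta2(1-t)^2$.\\
Case 2: $s<\eta$. Inequality~\eqref{cutbound} can be written as
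\begin{align*}
A\leq s-\frac{s^2}{2\eta}-\frac{s(1-\eta)(\eta-s)}{2\eta}.
\end{align*}
The last fraction is nonnegative, so
\[
A-st\leq s(1-t)-\frac{s^2}{2\eta}\leq\frac\eta2(1-t)^2.\qedhere
\]
\end{proof}

Ranking $x$ first costs a class $w$ the amount $\sum_yw_{yx}$. The next lemma finds an element for which this is comparable to the fractional cost of the same pairs. From now on, $\alpha=33/20$.

\begin{lemma}\label{top}
For every nonempty $V$ and all $u,w\in\cP(V)$, some $x\in V$ satisfies
\begin{align*}
\sum_{y\in V}w_{yx}\leq\alpha\sum_{y\in V}c_{xy}(u,w).
\end{align*}
\end{lemma}
\begin{proof}
Let $\gamma=1-1/\alpha=13/33$, and define $\varphi$ on $[0,1]$ by
\begin{align*}
12\varphi(\zeta)=6\gamma-\big(5\zeta-\tfrac32-\gamma\big)^2+\Big(\big(\tfrac32-\gamma-5\zeta\big)^+\Big)^2.
\end{align*}
This function is continuously differentiable and piecewise quadratic, with $\varphi(0)=0$ and $\varphi''\leq0$. Furthermore,
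\begin{align*}
12\int_0^1\varphi=6\gamma-\frac{25}{12}-(1-\gamma)^2+\frac{(3/2-\gamma)^3}{15}>0.003.
\end{align*}

Let $z=(2u+3w)/5\in\cP(V)$. For $x\neq y$, write $a=u_{yx}$ and $b=w_{yx}$. Then $c_{xy}(u,w)-b/\alpha=a+\gamma b-2ab$, and
\begin{align*}
12(a+\gamma b-2ab)=6\gamma&-\big(2a+3b-\tfrac32-\gamma\big)^2\\
&+\big(2a-3b+\tfrac32-\gamma\big)^2.
\end{align*}
The last bracket equals $(\frac32-\gamma-5z_{yx})+4a$, and $a\geq0$. Therefore
\begin{align}\label{pointwise}
c_{xy}(u,w)-w_{yx}/\alpha\geq\varphi(z_{yx}).
\end{align}
This also holds for $x=y$, where both sides vanish.

Take a maximal lottery $q$ of $z$ and draw $X$ from $q$. Fix $y$ and let $Z=z_{yX}$. Taylor's formula, Lemma~\ref{tail} and $\varphi''\leq0$ give
\begin{align*}
\bE\varphi(Z)&=\varphi'(0)\,\bE Z+\int_0^1\varphi''(t)\,\bE(Z-t)^+\,dt\\
&\geq\bE Z\Big(\varphi'(0)+\int_0^1\varphi''(t)(1-t)^2\,dt\Big)\\
&=2\,\bE Z\int_0^1\varphi\;\geq\;0.
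\end{align*}
Summing over $y$ and using~\eqref{pointwise}, we see that the claimed inequality holds in expectation over $X$. It thus holds for some $x$.
\end{proof}

We apply Lemma~\ref{top} to a mixture of the classes in which those that have fared badly so far carry more weight. The routine below takes disjoint blocks $V_1,\ldots,V_b$ of size at most $J$ and a rational $\epsilon\in(0,1/2]$. For $x\in R\subseteq[n]$, let
\begin{align*}
g_k(x,R)=\sum_{y\in R}\big(w^k_{yx}-\alpha\,c_{xy}(u,w^k)\big).
\end{align*}

\begin{table}[htb]
\centering
\begin{tabular}{l}
\hline
\textbf{mmKT-Peel $(V_1,\ldots,V_b,u,J,\epsilon)$}\\
\ 1: Set $\theta=\epsilon/(2J)$ and $p_1=\cdots=p_C=1$.\\
\ 2: \textbf{For} $i=1,\ldots,b$: set $R=V_i$, and \textbf{while} $R\neq\emptyset$:\\
\ 3: \quad Choose $x\in R$ minimizing $\sum_kp_k\,g_k(x,R)$.\\
\ 4: \quad For all $k$, set $p_k\leftarrow p_k\,(1+\theta g_k(x,R))$.\\
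\ 5: \quad Append $x$ to the output and delete it from $R$.\\
\hline
\end{tabular}
\end{table}

\begin{lemma}\label{peel}
Let $A_k$ and $B_k$ be the costs to class $k$ of the output of mmKT-Peel and of $u$, respectively, counting only pairs that lie in a common block. For every $k$,
\begin{align*}
(1-\epsilon)A_k\leq(1+\epsilon)\,\alpha B_k+\frac{2J\ln C}{\epsilon}.
\end{align*}
\end{lemma}
\begin{proof}
Since $|g_k|\leq2J$, we have $|\theta g_k|\leq\epsilon$, and the weights stay positive. Apply Lemma~\ref{top} on $R$ with $w=\sum_kp_kw^k/\sum_kp_k$. By linearity in $w$, the minimum in line 3 is at most zero. Thus $\sum_kp_k$ never increases, and $p_k\leq C$ at the end.

Each pair inside a block is counted in exactly one step. Summing over the steps gives $\sum g_k=A_k-\alpha B_k$ and $\sum|g_k|\leq A_k+\alpha B_k$. For $|\xi|\leq\epsilon$, we have $\ln(1+\xi)\geq\xi-\xi^2\geq\xi-\epsilon|\xi|$. Hence
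\begin{align*}
\ln C\geq\ln p_k\geq\theta(A_k-\alpha B_k)-\theta\epsilon(A_k+\alpha B_k),
\end{align*}
which rearranges to the claim.
\end{proof}

With the single block $[n]$, this already yields the factor $5/3$ with an additive term $O(n\log C)$. To remove the dependence on $n$, we set aside a few elements and cut the rest into short blocks.

\begin{proof}[Proof of Theorem~\ref{Kthm}]
Let $\epsilon=1/2000$ and $L_k=d(u,w^k)$. Choose an input permutation $\rho$ that minimizes $d(u,\rho)$, and call the minimum $r$. Then $r\leq L_k$ for every $k$. If $r=0$, then $u=\rho$ and we output $\rho$. Otherwise, set
\begin{align*}
D=\lceil\sqrt r/\epsilon\rceil,\qquad J=D/\epsilon.
\end{align*}
For $x$ before $y$ in $\rho$, put $v_{xy}=v_{yx}=u_{yx}$. These numbers sum to $r$ over unordered pairs. Call $x$ \emph{heavy} if $\sum_{y\neq x}v_{xy}>D$, and \emph{light} otherwise. The number $h$ of heavy elements satisfies
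\begin{align}\label{heavy}
h\leq2r/D\leq2\epsilon\sqrt r.
\end{align}
Write $L_k=L_k'+L_k''$, where $L_k'$ is the contribution of the pairs of light elements.

\emph{Step 1: Forming the blocks.} List the light elements in the order $\rho$. Call a light pair \emph{critical} if $v_{xy}>1/3$. There are at most $3r$ critical pairs. If $x'$ lies between the members of a critical pair $\{x,y\}$, then $v_{xx'}+v_{x'y}>1/3$ by~\eqref{triangle}. As $x$ and $y$ are light, there are fewer than $6D$ such $x'$. The positions of $x$ and $y$ in the list thus differ by at most $6D$.

For $j\in[J]$, consider cutting the list after every position congruent to $j$ modulo $J$. A given critical pair is separated for at most a fraction $6D/J=6\epsilon$ of the offsets $j$. By trying all offsets, we find blocks of size at most $J$ that separate at most $18\epsilon r$ critical pairs.

\emph{Step 2: Ordering the light elements.} Run mmKT-Peel on these blocks in their order. Let $\pi'$ be the output, and let $E_k$ be its cost to class $k$ on all light pairs. Suppose that $x$ lies in an earlier block than $y$. The pair costs $w^k_{yx}\leq1$. If it is not critical, then $u_{xy}\geq2/3$, so $w^k_{yx}\leq\frac32c_{xy}(u,w^k)$. Together with Lemma~\ref{peel}, this gives
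\begin{align}\label{light}
E_k\leq\alpha'L_k'+18\epsilon r+\frac{2J\ln C}{\epsilon(1-\epsilon)},\qquad\alpha'=\alpha\,\frac{1+\epsilon}{1-\epsilon}.
\end{align}

\emph{Step 3: Inserting the heavy elements.} For each heavy $x$, let $t_x$ be an integer nearest to $\sum_{y\text{ light}}u_{yx}$. Insert $x$ into $\pi'$ after exactly $t_x$ light elements. Heavy elements in the same gap are ordered arbitrarily. This defines $\pi$.

Fix a heavy $x$ and $\sigma\in\Sigma^k$. Let $P$ and $Q$ be the sets of light elements that precede $x$ in $\pi$ and in $\sigma$. The number of light $y$ for which $\pi$ and $\sigma$ disagree on $\{x,y\}$ is
\begin{align*}
|P\triangle Q|=\big||P|-|Q|\big|+2\min\{|P\setminus Q|,|Q\setminus P|\}.
\end{align*}
Since $c_{xy}(u,\sigma)=|u_{yx}-\mathbf{1}\{y\in Q\}|$, the first term is at most $\frac12+\sum_{y\text{ light}}c_{xy}(u,\sigma)$. Every pair in $(P\setminus Q)\times(Q\setminus P)$ is ordered differently by $\pi'$ and $\sigma$. The second term is therefore at most $2\sqrt{e_\sigma}$, where $e_\sigma$ is the number of light pairs on which $\pi'$ and $\sigma$ disagree.

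The average of $e_\sigma$ over $\Sigma^k$ is $E_k$, so the average of $\sqrt{e_\sigma}$ is at most $\sqrt{E_k}$. Sum over the heavy $x$, and charge $1$ to each of the $\binom h2$ heavy pairs. Using~\eqref{heavy}, we obtain
\begin{align*}
d(\pi,w^k)&\leq E_k+L_k''+2h\sqrt{E_k}+h^2/2\\
&\leq(1+2\epsilon)E_k+L_k''+3\epsilon r.
\end{align*}
Now substitute~\eqref{light}. Its last term contributes at most
\begin{align*}
\frac{3J\ln C}{\epsilon}&\leq\frac{3\sqrt r\ln C}{\epsilon^3}+\frac{3\ln C}{\epsilon^2}\\
&\leq\epsilon r+\frac{9\ln^2C}{4\epsilon^7}+\frac{3\ln C}{\epsilon^2}\leq\epsilon r+K\ln^2C
\end{align*}
for an absolute constant $K$, since $C$ is a positive integer. As $r\leq L_k$, all terms other than $K\ln^2C$ sum to at most
\begin{align*}
\big((1+2\epsilon)(\alpha'+18\epsilon)+4\epsilon\big)L_k\leq1.665\,L_k\leq\tfrac53L_k.
\end{align*}
Finally, $J=O(n)$, and each weight $p_k$ is a product of at most $n$ rationals of polynomial length. The algorithm thus runs in polynomial time.
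\end{proof}

The constant $K$ obtained here is very large, and we have not tried to optimize it.

\textbf{Case II: $d=d_{med-S}$.} We use the assignment relaxation. For a doubly stochastic $n\times n$ matrix $M$, let
\begin{align*}
L_k(M)=\frac1{|\Sigma^k|}\sum_{\sigma\in\Sigma^k}\sum_{x,t}M_{xt}\,|t-\sigma(x)|.
\end{align*}
By the Birkhoff--von Neumann theorem, these matrices are exactly the position marginals of lotteries. Hence $W_{rnd}=\min_M\max_k\lambda_kL_k(M)$. We combine independent sampling with the sorting step of~\cite{li}.

\textbf{The mmSP-Sample Algorithm.} For each $x$, independently draw a position $T(x)$ from row $x$ of $M$. Output a permutation $\pi$ that sorts the elements by $T$.

\begin{theorem}\label{Sthm}
Let $L_k=L_k(M)$ and $\ell=\ln4C$. With probability at least $1/2$, the output of mmSP-Sample satisfies, for all $k$ and all $\epsilon>0$,
\begin{align*}
d_{med-S}(\pi,\Sigma^k)&\leq L_k+6\sqrt{nL_k\ell}+n\ell\\
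&\leq(1+\epsilon)L_k+(1+9/\epsilon)\,n\ell.
\end{align*}
\end{theorem}
\begin{proof}
The average of $\|T-\sigma\|_1$ over $\Sigma^k$ is a sum of independent variables in $[0,n]$. It has mean $L_k$ and variance at most $nL_k$. By Bernstein's inequality, it exceeds $L_k+\sqrt{2nL_k\ell}+n\ell$ with probability at most $e^{-\ell}=1/(4C)$.

Let $N_j=|\{x:T(x)\leq j\}|$, so that $\bE N_j=j$. The sets $\{T\leq j\}$ and $\{\pi\leq j\}$ are nested, and~\eqref{cuts} gives $\|\pi-T\|_1=\sum_j|N_j-j|$. With $F_{xj}=\bP(T(x)\leq j)$, we have for every $\sigma\in[n]^n$
\begin{align*}
\sum_j\mathrm{Var}\,N_j&=\sum_{x,j}F_{xj}(1-F_{xj})\\
&\leq\sum_{x,j}\big|F_{xj}-\mathbf{1}\{\sigma(x)\leq j\}\big|=\bE\|T-\sigma\|_1.
\end{align*}
The sum of the variances is thus at most $L=\min_kL_k$. By the Cauchy--Schwarz inequality, $\bE\|\pi-T\|_1\leq\sqrt{nL}$. Hence $\|\pi-T\|_1\leq4\sqrt{nL}$ with probability at least $3/4$. A union bound, the triangle inequality and $\ell\geq1$ give the first claim. The second follows from the inequality of arithmetic and geometric means.
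\end{proof}

\begin{remark}
The footrule relaxation of~\cite{li} allows any position vector $a\in\bR^n$. Its gap approaches $2$ even when $C=1$ and $W=\Theta(n^2)$, so the change of relaxation is necessary. Fix $g\geq2$, let $g$ divide $n$, and put $\delta=1/g$. Let the $j$th of $g$ inputs move the residue class $j$ modulo $g$ to the top, keeping both parts increasing. Up to $O(1)$, element $x$ has position $\delta x$ in one input and $a(x)=\delta n+(1-\delta)x$ in the others. The vector $a$ costs $\delta n^2/2+O(n)$. Up to $O(n)$, every permutation costs at least
\begin{align*}
\sum_x\big[(1-\delta)(a(x)-\pi(x))+\delta(\pi(x)-\delta x)\big],
\end{align*}
which equals $\delta(1-\delta)n^2$.
\end{remark}

\begin{remark}
For the $min-\star$ distances, the worst price of determinism is $\Theta(C)$ at every scale. We always have $W\leq CW_{rnd}$, by bounding the maximum over classes by the sum and averaging over an optimal lottery. Conversely, let $C\geq2$, and let $\sigma_j$ reverse the $j$th of $C$ equal blocks. These permutations have a common pairwise distance $\Delta$. Take $\Sigma^k=\{\sigma_j:j\neq k\}$ and $\lambda_k=1$. The uniform lottery on the $\sigma_j$ has value $\Delta/C$. A permutation is at distance less than $\Delta/2$ from at most one $\sigma_j$, so $W\geq\Delta/2$.
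\end{remark}

\subsection{Partial rankings}
Both theorems remain true when the inputs contain ties and the output is a permutation. The Kemeny distance charges $1/2$ for each pair tied in the input. Replace each input by two permutations, which break its ties in increasing and in decreasing order of the labels. This preserves the distance from every permutation to every class, so Theorem~\ref{Kthm} applies. Under the footrule, tied elements share their average position, which is a multiple of $1/2$. For an integer $t$, the quantity $|t-\sigma(x)|$ is then the mean of $|t-\lfloor\sigma(x)\rfloor|$ and $|t-\lceil\sigma(x)\rceil|$. Each input may thus be replaced by two vectors in $[n]^n$, which is all that the proof of Theorem~\ref{Sthm} requires.

\section{Extremal Instances}
In this section every class is a single permutation and every weight is $1$. The bounds compare $W$ with $W_{rnd}$, so they apply to any relaxation whose value is at most $W_{rnd}$, regardless of running time. We begin with the additive terms.

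\begin{theorem}\label{additive}
For every $\beta\in[1,2)$ there is $c>0$ such that the following instances, each with at most $C$ classes, exist for all large $C$:\\
(a) a Kendall $\tau$ instance with $W\geq\beta W_{rnd}+c\ln^2C$;\\
(b) for every $n\geq c^{-1}\ln C$, a footrule instance on $n$ elements with $W\geq\beta W_{rnd}+c\,n\ln C$.
\end{theorem}
\begin{proof}
Put $\delta=2-\beta$.

(a) Let $g=\lceil4/\delta\rceil$, and let $n$ be the largest multiple of $g$ with $g^n\leq C$. The inputs are all concatenations of $g$ increasing lists of length $n/g$ that partition $[n]$. There are at most $g^n$ of them. The uniform lottery on $\bS_n$ gives $W_{rnd}\leq n^2/4$.

Given $\pi$, cut it into $g$ consecutive groups of equal size. Some input lists these groups in the opposite order, so $W\geq(1-1/g)n^2/2$. Consequently,
\begin{align*}
W-\beta W_{rnd}\geq\delta n^2/8,\qquad n\geq\frac{\ln C}{\ln g}-g.
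\end{align*}

(b) Let $m=\lfloor\log_4C\rfloor$ and $n\geq8m/\delta$. Call $2m$ of the elements \emph{special}. For each set $T$ of $m$ special elements, let $\sigma_T$ list $T$, then the ordinary elements, and then the other special elements, each part in increasing order. There are $\binom{2m}m\leq C$ such inputs.

Fix $T$, draw $T'$ uniformly, and apply~\eqref{cuts} to $\sigma_T$ and $\sigma_{T'}$. For $m\leq j\leq n-m$, the $j$th term is $|T\triangle T'|$, which has mean $m$. Every other term is at most $2\min\{j,n-j\}$. Therefore
\begin{align*}
W_{rnd}\leq m(n-2m+1)+2m(m-1)\leq mn.
\end{align*}

Given $\pi$, let $T$ consist of the $m$ special elements that $\pi$ ranks lowest, and let $m\leq j\leq n-m$. The first $j$ elements of $\pi$ either avoid $T$ or include all special elements outside $T$. The first $j$ elements of $\sigma_T$ include $T$ and no other special element. The two sets have equal size, so in both cases their symmetric difference has size at least $2m$. Thus $W\geq2m(n-2m)$, and
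\[
W-\beta W_{rnd}\geq\delta mn-4m^2\geq\delta mn/2.\qedhere
\]
\end{proof}

It remains to show that the Kendall $\tau$ distance admits no analogue of~\eqref{mainS}. The instance consists of readings of one circular order, such as a circular genome, from different starting points.

\begin{theorem}\label{circle}
Whenever $C$ divides $n$, there is a Kendall $\tau$ instance with $C$ classes such that
\begin{align*}
W_{rnd}\leq\frac{n^2}6,\qquad W\geq\Big(\frac3{16}-\frac1{2C}\Big)n^2-O(n).
\end{align*}
Hence no bound $W\leq\beta W_{rnd}+f(C)$ holds with $\beta<9/8$, for any function $f$.
\end{theorem}
\begin{proof}
Place $[n]$ clockwise on a circle, and let $\sigma_x$ be the clockwise reading that starts at $x$. Two readings whose starting points are $s$ apart have distance $s(n-s)$. The uniform lottery on all $n$ readings thus has expected distance $(n^2-1)/6$ from each of them.

Fix $\pi$, and write $\max_xd_\tau(\pi,\sigma_x)=\kappa n^2$. Call a triple \emph{good} if its elements, taken in the order of $\pi$, run clockwise, and \emph{bad} otherwise. Let $b(x)$ count the bad triples whose middle element in $\pi$ is $x$.

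Consider a triple and one of its elements $x$. If $x$ is first or last of the three in $\pi$, then $\sigma_x$ and $\pi$ disagree on the other two exactly when the triple is bad. If $x$ is in the middle, they disagree exactly when the triple is good. A good triple therefore accounts for one disagreement and a bad triple for two, so
\begin{align*}
\kappa n^3\geq\sum_xd_\tau(\pi,\sigma_x)\geq\binom n3+\sum_xb(x).
\end{align*}
If $\pi(x)=t$, then $x$ is in the middle of $(t-1)(n-t)$ triples. At most $d_\tau(\pi,\sigma_x)$ of them are good, so
\begin{align*}
b(x)\geq\big((t-1)(n-t)-\kappa n^2\big)^+.
\end{align*}
Combining the two bounds and replacing the sum by an integral yields
\begin{align*}
\kappa\geq\frac16+\frac43\Big(\big(\tfrac14-\kappa\big)^+\Big)^{3/2}-O(1/n).
\end{align*}
Without the error term, the right side is nonincreasing in $\kappa$ and equals $3/16$ at $\kappa=3/16$. Hence $\kappa\geq3/16-O(1/n)$.

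Take as inputs $C$ readings with equally spaced starting points. Every reading is within distance $n^2/(2C)$ of an input, and the bound on $W$ follows. For the last assertion, fix a large $C$ and let $n$ grow.
\end{proof}

\begin{remark}
Adin, Bagno and Roichman~\cite{abr} study the minimum number of inversions over the cyclic shifts of a permutation. Reversing the permutation in their Theorem~5.1 gives one with $\kappa\leq0.1964+O(1/n)$, so these instances cannot force a factor above $1.179$. In the other direction, taking both $u$ and $w$ to be the average of all $n$ readings shows that Lemma~\ref{top} fails for every $\alpha<3/2$. A factor below $3/2$ in Theorem~\ref{Kthm} would therefore need more than a sharper form of that lemma.
\end{remark}

\end{document}
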